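\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{ex}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\title[The dimension of universal Gibbs families]{Robustness, matrix rank and the dimension of universal Gibbs families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{robustness, Markov kernels, exponential families, minrank, free algebras}

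\begin{document}

\begin{abstract}
Rauh and Ay constructed a Gibbs family whose closure represents every stochastic system that withstands a prescribed collection of knockouts, whatever the set of input states on which robustness is required. We ask how small the dimension of such a universal family can be. All families considered are log-linear, and representation is exact up to taking limits.

Suppose that there are $n$ inputs with $d$ states each, that the output has $m+1$ states, and that any $k$ inputs must determine the output distribution. We prove that the smallest dimension lies between $m/\pi$ and $Ck^2m/\pi$. Here $C$ is an absolute constant, and $\pi$ is the probability that a $\pm1$ random walk, stepping up with probability $1/d$, reaches $k$ within $n$ steps. In particular, at least $m(d-1)^k$ parameters are needed, although for large $n$ no robust system distinguishes more than $d$ classes of inputs. If the behaviour after every knockout must be represented too, and all inputs have at least three states, then the construction of Rauh and Ay has exactly the smallest dimension.

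The main tool is a rank inequality, proved by a polynomial method in free algebras. It also determines the minrank of the $(n-k)$th power of a Hamming graph, over every field, up to a factor $O(k^2)$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Suppose that a stochastic map computes an output $X_0$ from inputs $X_1,\dots,X_n$, and that the computation has to survive the loss of some inputs. In the model of Rauh and Ay~\cite{RA}, this task is described by two pieces of data:
\begin{enumerate}
\item A family $\Rcal$ of sets of inputs, each of which must suffice to determine the output distribution.
\item A set $\Scal$ of input states on which this is required.
\end{enumerate}
The designer of a system knows $\Rcal$, but $\Scal$ may be unknown or may change. One of the main results of~\cite{RA} addresses this situation. It gives a Gibbs family, depending only on $\Rcal$, whose closure represents every robust map on every set $\Scal$. We call such a family \emph{universal}. When each input has $d$ states, the output has $m+1$ states, and $\Rcal=\Rcal_k$ consists of all sets of at least $k$ inputs, their family has dimension $m\sum_{i\le k}\binom ni(d-1)^i$.

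We determine how far this can be improved. Let $D(\Rcal)$ be the smallest dimension of a universal Gibbs family, with no restriction on the form of its potentials. For all $d\ge2$, $m\ge1$ and $1\le k\le n$ we prove
\begin{equation}
\label{eq:main}
\frac{m}{\pi_d(n,k)}\;\le\;D(\Rcal_k)\;\le\;Ck^2\,\frac{m}{\pi_d(n,k)}\,.
\end{equation}
Here $C$ is an absolute constant, and $\pi_d(n,k)$ is the probability that a random walk from $0$, with steps $+1$ of probability $1/d$ and $-1$ otherwise, reaches $k$ within $n$ steps.

The substance of~\eqref{eq:main} is the lower bound. It cannot be obtained by counting the input states that a robust system can tell apart. For large $n$ such a system distinguishes at most $d$ classes of states, so $md$ parameters suffice when $\Scal$ is known. When $\Scal$ is unknown, at least $m(d-1)^k$ are needed, for every $n$. Binary inputs behave differently from all others: for $d=2$ and $n\ge k^2$, a universal family of dimension $O(mk^2)$ exists. These statements concern exact representation in the closure, as in~\cite{RA}. We make no claim about approximation within a fixed error.

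Section~\ref{sec:universal} defines universal families and constructs them from covers by cliques. Section~\ref{sec:rank} proves the rank inequality behind the lower bound, for arbitrary alphabets and every family $\Rcal$ closed under supersets. Section~\ref{sec:modalities} treats families that also describe the system after knockouts. There the construction in~\cite{RA} is optimal, provided that every input has at least three states. Section~\ref{sec:joint} translates the results to joint distributions, and Section~\ref{sec:k} proves~\eqref{eq:main}.

The rank inequality is a lower bound on Haemers' minrank~\cite{Haemers} and on its block version~\cite{BukhCox}. For $\Rcal_k$, the relevant graph is a power of a Hamming graph, whose largest cliques are known~\cite{Kleitman,AK,FT}. This knowledge alone does not give the bound, since even triangle-free graphs on $N$ vertices can have minrank $N^{1-\delta}$~\cite{GH}. Our proof uses two known ideas. One is to bound the rank of a matrix from below by multiplying it entrywise with a matrix of small rank; see~\cite{Peeters}, and~\cite{Haviv,GH} for generalized Kneser graphs. The other is the splitting of monomials due to Croot, Lev and Pach~\cite{CLP}.

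For binary alphabets, a minrank bound of the same order as ours follows over $\Fb_2$ and $\Rb$ by applying the first idea to matrices of Huang, Klurman and Pohoata~\cite{HKP}. The positive semidefinite binary case was treated by Samorodnitsky and by Bri\"et and Zuiddam, see~\cite{BZ}. To our knowledge the bound is new for larger alphabets. The additional idea is to work with noncommuting variables, so that the entrywise product is injective without being diagonal or triangular.

\section{Robustness and universal families}
\label{sec:universal}

Input $i\in[n]$ takes values in $\Xcal_i=\{0,\dots,d_i-1\}$, where $d_i\ge2$. The output takes values in $\{0,\dots,m\}$, where $m\ge1$. We write $\Xcal_A=\prod_{i\in A}\Xcal_i$ and $\Xcal=\Xcal_{[n]}$, and we put
\[
b_i=d_i-1,\qquad b^A=\prod_{i\in A}b_i\qquad(A\subseteq[n]).
\]

A \emph{robustness specification} is a nonempty family $\Rcal$ of subsets of $[n]$ that is closed under supersets. These are the specifications called coherent and saturated in~\cite{RA}. For $x,y\in\Xcal$ write
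\[
x\sim y\quad\text{ if }\quad\{i:x_i=y_i\}\in\Rcal .
\]
Joining distinct states with $x\sim y$ gives a graph $G_\Rcal$. A function $f$ defined on a set containing $\Scal\subseteq\Xcal$ is \emph{robust on $\Scal$} if $f(x)=f(y)$ for all $x,y\in\Scal$ with $x\sim y$. This applies in particular to a stochastic map $\kappa$, which assigns an output distribution $\kappa(x)=\kappa(x;\cdot)$ to each $x\in\Xcal$.

A strictly positive stochastic map is determined by its \emph{log-odds}
\[
x\longmapsto\Big(\ln\frac{\kappa(x;a)}{\kappa(x;0)}\Big)_{a=1,\dots,m}\in\Rb^m,
\]
and every function $\Xcal\to\Rb^m$ arises in this way.

\begin{defi}
\label{def:universal}
A \emph{Gibbs family} is a set of strictly positive stochastic maps whose log-odds form an affine subspace $V\subseteq(\Rb^m)^\Xcal$. Its dimension is $\dim V$. It is \emph{universal} for $\Rcal$ if, for every $\Scal\subseteq\Xcal$ and every stochastic map $\kappa$ that is robust on $\Scal$, its closure contains a map $\tilde\kappa$ that agrees with $\kappa$ on $\Scal$. The smallest dimension of a universal Gibbs family is denoted by $D(\Rcal)$.
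\end{defi}

The family is independent of $\Scal$, but the member $\tilde\kappa$ must be allowed to depend on $\Scal$, because every map is robust on every singleton. We read Corollaries~14 and~18 of~\cite{RA} in this sense, which is the one their proofs give.

\begin{lemma}
\label{lem:linear}
A Gibbs family with log-odds space $V$ is universal if and only if, for every $\Scal$, every robust function $f:\Scal\to\Rb^m$ extends to an element of $V$. In this case $V$ is a linear space.
\end{lemma}
\begin{proof}
Suppose that the family is universal, and let $\kappa$ have log-odds $f$ on $\Scal$. Some sequence in the family converges to $\kappa$ on $\Scal$. The limit is strictly positive there, so the log-odds converge to $f$. The affine space $V|_\Scal$ is closed, and hence contains $f$. The choice $\Scal=\Xcal$, $f=0$ shows that $V$ is linear.

Conversely, let $\kappa$ be robust on $\Scal$. Mixing $\kappa$ with the uniform distribution, with weight $\epsilon>0$, gives a strictly positive map that is robust on $\Scal$. It agrees on $\Scal$ with a member $\kappa_\epsilon$ of the family. By compactness these members have an accumulation point $\tilde\kappa$ as $\epsilon\to0$, and $\tilde\kappa=\kappa$ on $\Scal$.
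\end{proof}

The universal families in~\cite{RA} are \emph{interaction families}. For a nonempty family $\Delta$ of subsets of $[n]$ that is closed under subsets, $K_\Delta$ consists of the maps with log-odds of the form $\sum_{A\in\Delta}\Psi_A(x|_A)$. Its dimension is $m\sum_{A\in\Delta}b^A$. Within this class the problem is easy.

\begin{prop}
\label{prop:interaction}
$K_\Delta$ is universal if and only if $\Delta\cap\Rcal\neq\emptyset$. Hence the smallest dimension of a universal interaction family is $m\min_{R\in\Rcal}\prod_{i\in R}d_i$.
\end{prop}
\begin{proof}
If $R\in\Delta\cap\Rcal$, then every robust function is a function of $x|_R$, and Lemma~\ref{lem:linear} applies.

Now let $\Delta\cap\Rcal=\emptyset$ and $x=(1,\dots,1)$. If $K_\Delta$ were universal, one of its log-odds functions $f$ would be nonzero at $x$ and zero at all $y\not\sim x$. On $\{0,1\}^n$ we can write $f(y)=\sum_{A\in\Delta}c_A\prod_{i\in A}y_i$. The indicator vector $y$ of any $A\in\Delta$ satisfies $y\not\sim x$. By induction on $|A|$, all $c_A$ vanish, which contradicts $f(x)\ne0$.
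\end{proof}

Smaller families can be built from cliques of $G_\Rcal$. An \emph{$m$-fold cover} is a list of cliques, with repetitions allowed, such that each $x\in\Xcal$ lies in at least $m$ of them.

\begin{lemma}
\label{lem:cover}
If $G_\Rcal$ has an $m$-fold cover $C_1,\dots,C_q$, then $D(\Rcal)\le q$.
\end{lemma}
\begin{proof}
Choose linear forms $\lambda_1,\dots,\lambda_q$ on $\Rb^m$, any $m$ of which are independent. For each $x$ fix a set $J(x)$ of $m$ indices $j$ with $x\in C_j$. For $\theta\in\Rb^q$ define $f_\theta(x)\in\Rb^m$ by
\[
\lambda_j(f_\theta(x))=\theta_j\qquad\text{for all }j\in J(x).
\]
The functions $f_\theta$ form a linear space of dimension at most $q$. A function $f$ that is robust on $\Scal$ is constant on each set $\Scal\cap C_j$. Let $\theta_j$ be the value of $\lambda_j\circ f$ on this set, or $0$ if the set is empty. Then $f_\theta=f$ on $\Scal$.
\end{proof}

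\section{Robustness and matrix rank}
\label{sec:rank}

Let $\Fb$ be any field. We consider matrices $M=(M_{yx})_{y,x\in\Xcal}$ whose entries are $m\times m$ blocks over $\Fb$. By $\rank M$ we mean the rank as an $m|\Xcal|\times m|\Xcal|$ matrix. We say that $M$ \emph{fits} $\Rcal$ if all diagonal blocks are invertible and $M_{yx}=0$ whenever $x\not\sim y$. For $m=1$, the smallest rank of such a matrix is the \emph{minrank} of $G_\Rcal$ over $\Fb$.

\begin{lemma}
\label{lem:fit}
Some real matrix of rank at most $D(\Rcal)$ fits $\Rcal$.
\end{lemma}
\begin{proof}
Let $V$ be the log-odds space of a universal family. For $x\in\Xcal$ let $\Scal_x=\{x\}\cup\{y:y\not\sim x\}$. For each $a\in[m]$, the function that equals the $a$th unit vector at $x$ and vanishes on the rest of $\Scal_x$ is robust on $\Scal_x$. By Lemma~\ref{lem:linear} it extends to some $f_{x,a}\in V$. The matrix with columns $f_{x,a}$ fits $\Rcal$ and has rank at most $\dim V$.
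\end{proof}

To bound the rank from below, let
\[
\Acal_i=\Fb\langle z_{i,1},\dots,z_{i,b_i}\rangle
\]
be the algebra of polynomials in $b_i$ noncommuting variables, and put $z_{i,0}=0$. Let $\Acal=\Acal_1\otimes\dots\otimes\Acal_n$. Thus variables that belong to different inputs commute. Elements of $\Acal$ act on $\Acal$ by left multiplication. Define
\[
U_{yx}=\prod_{i=1}^n\big(1+z_{i,x_i}-z_{i,y_i}\big)\in\Acal ,
\]
and let $\Phi_M$ be the linear operator on $(\Fb^m\otimes\Acal)^\Xcal$ given by
\[
(\Phi_Mw)_y=\sum_{x\in\Xcal}(M_{yx}\otimes U_{yx})\,w_x .
\]
The next lemma makes no assumption on the off-diagonal blocks.

\begin{lemma}
\label{lem:injective}
If all diagonal blocks of $M$ are invertible, then $\Phi_M$ is injective.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$ the operator is a single invertible block. For $n\ge1$ write $z_c=z_{n,c}$ and
\[
W=(\Fb^m\otimes\Acal_1\otimes\dots\otimes\Acal_{n-1})^{\Xcal_{[n-1]}} .
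\]
For $c,e\in\Xcal_n$, let $P_{ec}:W\to W$ be the operator associated as above with the block matrix $(M_{(y',e),(x',c)})_{y',x'\in\Xcal_{[n-1]}}$. Each $P_{ee}$ is injective by induction, and $\Phi_M$ acts on $(W\otimes\Acal_n)^{\Xcal_n}$ by
\[
(\Phi_Mw)_e=\sum_{c\in\Xcal_n}\big(P_{ec}\otimes(1+z_c-z_e)\big)\,w_c .
\]

Suppose that $\Phi_Mw=0$ and $w\neq0$. Call a polynomial in $\Acal_n$ a \emph{coordinate} of $w$ if it has the form $(\lambda\otimes1)w_c$ for some $c$ and some linear form $\lambda$ on $W$. Choose a nonzero coordinate $f=(\lambda\otimes1)w_e$ of least degree. Since $P_{ee}$ is injective, there is a linear form $\lambda'$ with $\lambda=\lambda'P_{ee}$. Applying $\lambda'\otimes1$ to the equation $(\Phi_Mw)_e=0$ gives
\begin{equation}
\label{eq:descent}
f=-\sum_{c\ne e}(1+z_c-z_e)f_c,\qquad\text{where }f_c=(\lambda'P_{ec}\otimes1)w_c .
\end{equation}

The $f_c$ with $c\ne e$ are coordinates of $w$, and they are not all zero. Let $\delta$ be the largest of their degrees. Then $\delta\ge\deg f$ by the choice of $f$. The homogeneous part of degree $\delta+1$ in~\eqref{eq:descent} therefore reads
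\[
0=\sum_{c\ne e}(z_c-z_e)f_c^{(\delta)},
\]
where a superscript denotes the homogeneous part of that degree. The $b_n$ elements $z_c-z_e$ with $c\ne e$ form a basis of $\Acal_n^{(1)}$. Because the variables do not commute, multiplication $\Acal_n^{(1)}\otimes\Acal_n^{(\delta)}\to\Acal_n^{(\delta+1)}$ is an isomorphism. Hence all $f_c^{(\delta)}$ vanish, contrary to the choice of $\delta$.
\end{proof}

Let $\Kcal=\{[n]\setminus R:R\in\Rcal\}$ be the family of tolerated knockouts. It is closed under subsets. Given any subfamily $\Lcal\subseteq\Kcal$, put
\[
\Kcal_B=\{A\subseteq[n]\setminus B\;:\;A\cup B\in\Kcal,\ A\notin\Lcal\}\qquad(B\in\Kcal)
\]
and
\[
\omega(\Lcal)=\sum_{A\in\Lcal}b^A+\sum_{B\in\Kcal}\,\max_{A\in\Kcal_B}b^A .
\]
A maximum over the empty set is taken to be $0$.

\begin{thm}
\label{thm:rank}
If $M$ fits $\Rcal$, over any field, then for every $\Lcal\subseteq\Kcal$,
\[
\rank M\;\ge\;\frac{m\,|\Xcal|}{\omega(\Lcal)}\,.
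\]
\end{thm}
\begin{proof}
\emph{Step 1: Truncation.} Write $z_x^A=\prod_{i\in A}z_{i,x_i}$ and define
\begin{equation}
\label{eq:N}
N_{yx}=\sum_{T\in\Kcal}\,\prod_{i\in T}(z_{i,x_i}-z_{i,y_i})
=\sum_{\substack{A\cap B=\emptyset\\A\cup B\in\Kcal}}(-1)^{|B|}z_y^Bz_x^A .
\end{equation}
Summing over all $T\subseteq[n]$ instead would give $U_{yx}$. The term belonging to $T$ vanishes unless $T\subseteq\{i:x_i\ne y_i\}$. If $x\sim y$, all such sets $T$ lie in $\Kcal$, so $U_{yx}=N_{yx}$. If $x\not\sim y$, then $M_{yx}=0$. Thus we may replace $U$ by $N$ in the definition of $\Phi_M$.

\emph{Step 2: Factorization.} Let $\rho=\rank M$. Write $M_{yx}=\sum_{j=1}^\rho u_j(y)v_j(x)$ with column vectors $u_j(y)$ and row vectors $v_j(x)$ of length $m$. Regard $N$ as the operator $(Ng)_y=\sum_xN_{yx}g_x$ on $\Acal^\Xcal$. By Step~1,
\[
(\Phi_Mw)_y=\sum_{j=1}^\rho u_j(y)\otimes(Nw^j)_y,\qquad\text{where }w^j_x=(v_j(x)\otimes1)w_x\in\Acal .
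\]
By Lemma~\ref{lem:injective}, the map $w\mapsto(Nw^1,\dots,Nw^\rho)$ is injective. Restricting it to $(\Fb^m\otimes E)^\Xcal$, for a finite-dimensional subspace $E\subseteq\Acal$, gives
\begin{equation}
\label{eq:dim}
m\,|\Xcal|\dim E\;\le\;\rho\,\dim N(E^\Xcal).
\end{equation}

\emph{Step 3: Splitting.} Fix real numbers $\xi_i>b_i$ and put $\xi^A=\prod_{i\in A}\xi_i$. Give each variable of $\Acal_i$ the \emph{size} $\xi_i$. The size of a monomial in $\Acal$ is the product of the sizes of its letters. Let $E_s$ be the span of the monomials of size at most $s$, and let $h(s)=\dim E_s$. This is finite because all $\xi_i>1$.

For $g\in E_s^\Xcal$ put $g^A=\sum_xz_x^Ag_x$, so that $g^A\in E_{\xi^As}$. By~\eqref{eq:N},
\[
(Ng)_y=\sum_{A\in\Lcal}\ \sum_{\substack{B\subseteq[n]\setminus A\\A\cup B\in\Kcal}}(-1)^{|B|}z_y^B\,g^A
+\sum_{B\in\Kcal}(-1)^{|B|}z_y^B\sum_{A\in\Kcal_B}g^A .
\]
So the whole vector $Ng$ is a linear function of the elements $g^A$ for $A\in\Lcal$ and the elements $\sum_{A\in\Kcal_B}g^A$ for $B\in\Kcal$. The latter lie in $E_{\eta_Bs}$, where $\eta_B=\max_{A\in\Kcal_B}\xi^A$. Hence~\eqref{eq:dim} yields, for every $s>0$,
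\begin{equation}
\label{eq:h}
m\,|\Xcal|\,h(s)\le\rho\Big(\sum_{A\in\Lcal}h(\xi^As)+\sum_{B\in\Kcal}h(\eta_Bs)\Big).
\end{equation}

\emph{Step 4: Averaging.} A monomial of size $\sigma$ contributes $1/\sigma$ to the integral $I=\int_0^\infty h(s)s^{-2}\,ds$. Since $\Acal_i$ has $b_i^l$ monomials of degree $l$,
\[
I=\prod_{i=1}^n\frac1{1-b_i/\xi_i},
\]
which is positive and finite. Moreover, $\int_0^\infty h(as)s^{-2}\,ds=aI$ for all $a\ge0$. Integrating~\eqref{eq:h} against $s^{-2}\,ds$ and dividing by $I$ gives
\[
m\,|\Xcal|\le\rho\Big(\sum_{A\in\Lcal}\xi^A+\sum_{B\in\Kcal}\eta_B\Big).
\]
Letting $\xi_i\to b_i$ for all $i$ proves the theorem.
\end{proof}

The simplest choice of $\Lcal$ already limits what can be gained over Proposition~\ref{prop:interaction}.

\begin{thm}
\label{thm:general}
For every robustness specification $\Rcal$,
\[
m\,\min_{R\in\Rcal}\prod_{i\in R}(d_i-1)\;\le\;D(\Rcal)\;\le\;m\,\min_{R\in\Rcal}\prod_{i\in R}d_i .
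\]
\end{thm}
\begin{proof}
The upper bound is Proposition~\ref{prop:interaction}. For the lower bound take $\Lcal=\emptyset$, and let $\beta=\max_{T\in\Kcal}b^T$. Every $A\in\Kcal_B$ satisfies $b^A\le\beta/b^B$, so
\[
\omega(\emptyset)\le\beta\sum_{B\subseteq[n]}\frac1{b^B}=\beta\prod_{i=1}^n\Big(1+\frac1{b_i}\Big)=\frac{\beta\,|\Xcal|}{b^{[n]}} .
\]
Since $b^{[n]}/\beta=\min_{R\in\Rcal}b^R$, the claim follows from Lemma~\ref{lem:fit} and Theorem~\ref{thm:rank}.
\end{proof}

\begin{ex}
\label{ex:blocks}
Let all $d_i=d$, let $\Rcal=\Rcal_k$, and assume that $n>(k-1)\binom{d+1}2$. Among any $d+1$ input states, each position has a pair of states that agree there. So some pair agrees in at least $k$ positions. Every induced subgraph of $G_\Rcal$ therefore has at most $d$ connected components, and for a fixed set $\Scal$ the robust maps on $\Scal$ depend on at most $md$ parameters.

For instance, take a binary output, $d=4$, $k=10$ and $n=100$. Four parameters suffice if $\Scal$ is known. The universal family of~\cite{RA} has more than $10^{18}$ parameters. By Theorem~\ref{thm:general}, the optimal number lies between $3^{10}=59\,049$ and $4^{10}=1\,048\,576$.
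\end{ex}

\section{Robustness and functional modalities}
\label{sec:modalities}

So far only the unperturbed system had to be represented. A complete description consists of \emph{functional modalities} $(\kappa_A)_{A\subseteq[n]}$, where the stochastic map $\kappa_A$ on $\Xcal_A$ is used when only the inputs in $A$ are present. They are \emph{$k$-robust on $\Scal$} if $\kappa_A(x|_A)=\kappa_{[n]}(x)$ for all $x\in\Scal$ and all $A$ with $|A|\ge k$.

We regard functional modalities as one stochastic map on the disjoint union of the sets $\Xcal_A$. This defines Gibbs families of functional modalities and their dimension. Such a family is \emph{$k$-universal} if, whenever $(\kappa_A)$ is $k$-robust on a set $\Scal$, its closure contains some $(\tilde\kappa_A)$ with
\[
\tilde\kappa_A(x|_A)=\kappa_A(x|_A)\qquad\text{for all }x\in\Scal\text{ and }A\subseteq[n].
\]

Theorem~13 of~\cite{RA} shows that the following family $\tilde M_{k+1}$ is $k$-universal. The log-odds of $\kappa_A$ are arbitrary for $|A|\le k$. For $|A|>k$, they are the average of the log-odds of the maps $\kappa_B$ over all $k$-element subsets $B\subseteq A$. In contrast to the family for the unperturbed system, this one cannot be made smaller.

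\begin{thm}
\label{thm:modalities}
Let $1\le k\le n$ and assume that all $d_i\ge3$. Then every $k$-universal Gibbs family of functional modalities has dimension at least
\[
\dim\tilde M_{k+1}=m\sum_{|A|\le k}|\Xcal_A| .
\]
\end{thm}
\begin{proof}
Let $V'$ be the projection of the log-odds space to the components with $|A|\le k$. We show that $V'$ is the whole space.

Choose $v\in\Rb^m$ and nonempty proper subsets $Y_i\subset\Xcal_i$. Let $\Scal$ consist of the states $x$ for which the number of indices with $x_i\in Y_i$ is either $n$ or less than $k$. Define log-odds by
\[
f_A(x_A)=v\prod_{i\in A}1_{Y_i}(x_i)\qquad\text{for }|A|\ge k,
\]
and choose $f_A$ arbitrarily for $|A|<k$. These functional modalities are $k$-robust on $\Scal$.

Every $x_A$ with $|A|\le k$ is the restriction of a state in $\Scal$. Indeed, if $x_i\in Y_i$ for all $i\in A$, extend $x_A$ by symbols inside the sets $Y_i$. Otherwise extend it by symbols outside them. The limit argument of Lemma~\ref{lem:linear} now shows that $(f_A)_{|A|\le k}\in V'$. Taking $v=0$, we see that $V'$ is linear and contains every vector supported on the components with $|A|<k$.

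It remains to show that the vectors $\big(\prod_{i\in A}1_{Y_i}\big)_{|A|=k}$ span $\bigoplus_{|A|=k}\Rb^{\Xcal_A}$. They are projections of the vectors
\[
\bigotimes_{i=1}^n(1,1_{Y_i})\;\in\;\bigotimes_{i=1}^n\big(\Rb\oplus\Rb^{\Xcal_i}\big)=\bigoplus_{A\subseteq[n]}\Rb^{\Xcal_A},
\]
so it suffices that the vectors $(1,1_{Y_i})$ span each factor. Since $d_i\ge3$, the set $\{0,1\}$ is a proper subset of $\Xcal_i$, and
\[
(1,1_{\{0\}})+(1,1_{\{1\}})-(1,1_{\{0,1\}})=(1,0).
\]
Together with the vectors $(1,1_{\{c\}})$ for $c\in\Xcal_i$, this vector spans $\Rb\oplus\Rb^{\Xcal_i}$.
\end{proof}

\begin{rem}
The assumption $d_i\ge3$ cannot be dropped. For binary inputs, $k=1$ and $n\ge2$, a nonempty set $\Scal$ either induces a connected subgraph of $G_{\Rcal_1}$ or is an antipodal pair. In both cases one can choose the log-odds so that $f_{\{i\}}(0)+f_{\{i\}}(1)$ does not depend on $i$. This condition defines a proper $1$-universal subfamily of $\tilde M_2$.
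\end{rem}

\section{Robustness and joint distributions}
\label{sec:joint}

Let $\Pcal_\Rcal$ be the set of joint distributions $p(x,a)=p_{\mathrm{in}}(x)\kappa(x;a)$ for which $\kappa$ is robust on the support of $p_{\mathrm{in}}$. Section~5 of~\cite{RA} describes this conditional independence model and places it in the closure of a hierarchical model. More generally, an \emph{exponential family} is a set of strictly positive joint distributions whose logarithms, taken modulo constants, form an affine space. The following statement transfers all our bounds on $D(\Rcal)$ to this setting.

\begin{prop}
\label{prop:joint}
The smallest dimension of an exponential family whose closure contains $\Pcal_\Rcal$ is $|\Xcal|-1+D(\Rcal)$.
\end{prop}
\begin{proof}
The map that sends $\ln p$ to the log-odds of the conditional distribution is linear. Its kernel consists of the functions of $x$ modulo constants and has dimension $|\Xcal|-1$. The preimage of a universal Gibbs family is an exponential family whose closure contains $\Pcal_\Rcal$. This proves the upper bound.

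Conversely, let $\Lambda$ be the affine space of an exponential family whose closure contains $\Pcal_\Rcal$. Taking $p_{\mathrm{in}}$ uniform on $\Scal$ shows that the image of $\Lambda$ defines a universal Gibbs family. Every product of a strictly positive input distribution with the uniform output distribution lies in $\Pcal_\Rcal$. Being strictly positive, it lies in the family itself. Hence $\Lambda$ contains the kernel, and $\dim\Lambda\ge|\Xcal|-1+D(\Rcal)$.
\end{proof}

\section{$k$-robustness}
\label{sec:k}

From now on all inputs have $d\ge2$ states, and $\Rcal=\Rcal_k$ with $1\le k\le n$. Put $b=d-1$ and $r=n-k$. Then $x\sim y$ means that $x$ and $y$ have Hamming distance at most $r$.

Recall that $\pi_d(n,k)$ is the probability that a walk from $0$, with independent steps $+1$ of probability $1/d$ and $-1$ of probability $b/d$, reaches $k$ within $n$ steps. This quantity is familiar from Frankl's random walk method for intersecting families~\cite{Frankl}. We need the following standard facts.

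\begin{lemma}
\label{lem:walk}
We have
\begin{equation}
\label{eq:pi}
d^n\,\pi_d(n,k)=\sum_{0\le i\le r/2}\binom nib^i+\sum_{0\le i<r/2}\binom nib^{r-i},
\end{equation}
and $\pi_d(n,k)\le b^{-k}$.
\end{lemma}
\begin{proof}
A path with $l$ downward steps has probability $b^l/d^n$. If $l\le r/2$, it ends at height at least $k$. If $r/2<l\le r$, the reflection principle shows that exactly $\binom n{r-l}$ such paths reach $k$. If $l>r$, none does. This proves~\eqref{eq:pi}. Since $\binom ni\le\binom n{r-i}$ for $i\le r/2$, its right side is at most $\sum_{i=0}^r\binom nib^{r-i}\le b^{-k}d^n$.
\end{proof}

For the upper bound we cover $\Xcal$ by random translates of the cliques that appear in the diametric theorem~\cite{AK,FT}. For an integer $0\le j\le r/2$ put
\[
t=k+2j,\qquad\mu_j=d^{-t}\sum_{i=0}^j\binom tib^i .
\]
For $u\in\Xcal_{[t]}$, let $C_u$ be the set of states whose first $t$ entries differ from $u$ in at most $j$ positions. Two such states agree in at least $t-2j=k$ positions. So $C_u$ is a clique, and it contains a fraction $\mu_j$ of all states.

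\begin{lemma}
\label{lem:random}
$G_{\Rcal_k}$ has an $m$-fold cover by at most $2(m+t\ln d)/\mu_j$ cliques.
\end{lemma}
\begin{proof}
Choose $q=\lceil2(m-1+t\ln d)/\mu_j\rceil$ centres $u$ independently and uniformly. The number $Z$ of chosen cliques that contain a given state $x$ is binomial with parameters $q$ and $\mu_j$. Therefore
\[
\Pr(Z\le m-1)\le2^{m-1}\,\mathbb E\,2^{-Z}=2^{m-1}(1-\mu_j/2)^q<e^{m-1-q\mu_j/2}\le d^{-t}.
\]
Since $Z$ depends only on $x|_{[t]}$, a union bound over $d^t$ events finishes the proof.
\end{proof}

\begin{thm}
\label{thm:main}
There is an absolute constant $C$ such that, for all $d\ge2$, $m\ge1$ and $1\le k\le n$,
\[
\frac m{\pi_d(n,k)}\;\le\;D(\Rcal_k)\;\le\;Ck^2\,\frac m{\pi_d(n,k)}\,.
\]
The same bounds, with $m=1$, hold for the minrank of $G_{\Rcal_k}$ over every field.
\end{thm}
\begin{proof}
Write $\pi=\pi_d(n,k)$. For the lower bounds apply Theorem~\ref{thm:rank} with $\Lcal=\{A:|A|\le r/2\}$. Here $\Kcal=\{T:|T|\le r\}$. The family $\Kcal_B$ is nonempty exactly when $|B|<r/2$, and then its largest members have $r-|B|$ elements. So $\omega(\Lcal)=d^n\pi$ by~\eqref{eq:pi}. Every matrix that fits $\Rcal_k$ thus has rank at least $m/\pi$, and Lemma~\ref{lem:fit} gives the bound on $D(\Rcal_k)$.

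For the upper bounds it suffices to find an $m$-fold cover by at most $Ck^2m/\pi$ cliques. Lemma~\ref{lem:cover} then bounds $D(\Rcal_k)$. For $m=1$, shrink the cover to a partition; the matrix with an all-ones block for each part bounds the minrank.

Given $j\le r/2$, let $t=k+2j$ and let $Y$ be binomial with parameters $t$ and $1/d$. The last term in the definition of $\mu_j$ shows that
\begin{equation}
\label{eq:mu}
\mu_j\ge b^{-k}\Pr(Y=j).
\end{equation}
The walk can be at height $k$ only at times congruent to $k$ modulo $2$. Hence~\eqref{eq:pi} gives
\begin{equation}
\label{eq:pi-mu}
\pi=\pi_d(t,k)=\mu_j+b^{-k}\Pr(Y<j)\qquad\text{if }j=\lfloor r/2\rfloor .
\end{equation}

\emph{The case $d=2$.} Let $j=\min\{\lfloor r/2\rfloor,\binom k2\}$, so that $t\le k^2$. If $j=\lfloor r/2\rfloor$, then $\pi\le2\mu_j$ by~\eqref{eq:pi-mu}. Otherwise $t=k^2$, and $\mu_j$ is the probability that a sum of $k^2$ independent uniform signs is at least $k$. This is positive for every $k$ and has a positive limit by the central limit theorem. In both cases $\mu_j\ge c\pi$ for an absolute constant $c>0$. Lemma~\ref{lem:random} gives a cover of size at most $4k^2m/(c\pi)$.

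\emph{The case $d\ge3$.} Let $j=\min\{\lfloor r/2\rfloor,\lfloor k/(d-2)\rfloor\}$. We claim that
\begin{equation}
\label{eq:claim}
\pi\le4(j+1)\mu_j .
\end{equation}
For $1\le i\le t$, the inequality $\Pr(Y=i)\ge\Pr(Y=i-1)$ holds exactly when $id\le t+1$. Since $jd=2j+j(d-2)\le t$, we have $\Pr(Y<j)\le j\Pr(Y=j)$. If $j=\lfloor r/2\rfloor$, then~\eqref{eq:claim} follows from~\eqref{eq:mu} and~\eqref{eq:pi-mu}.

Otherwise $(j+1)(d-2)>k$, and so $(j+1)d>t+2$. Then $j$ is a most likely value of $Y$, and $\mathbb EY<j+1$. By Markov's inequality the values $0,\dots,2j+1$ have total probability at least $1/2$. Thus $\Pr(Y=j)\ge1/(4(j+1))$, and~\eqref{eq:claim} follows from~\eqref{eq:mu} and $\pi\le b^{-k}$.

If $j=0$, the $d^k=1/\mu_0$ cliques $C_u$ partition $\Xcal$. Taking each of them $m$ times gives a cover of size at most $4m/\pi$. If $j\ge1$, then $t\le3k$ and $(j+1)\ln d\le4j(d-2)\le4k$. By Lemma~\ref{lem:random} and~\eqref{eq:claim}, there is a cover of size at most
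\[
\frac{4mt\ln d}{\mu_j}\le\frac{16\,mt\,(j+1)\ln d}{\pi}\le\frac{192\,k^2m}{\pi}\,.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} determines the exponential growth rate of $D(\Rcal_k)$. Let
\[
H_d(p)=p\log_d(d-1)-p\log_dp-(1-p)\log_d(1-p)
\]
be the $d$-ary entropy function.

\begin{cor}
\label{cor:rate}
Fix $d$ and $m$, and let $n\to\infty$ with $k/n\to\alpha\in(0,1)$. Then
\[
\frac1n\log_dD(\Rcal_k)\longrightarrow
\begin{cases}
\alpha\log_d(d-1),&\text{if }\alpha\le1-2/d,\\[2pt]
1-H_d\big(\tfrac{1-\alpha}2\big),&\text{if }\alpha\ge1-2/d.
\end{cases}
\]
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main} it suffices to find the exponential order of the largest term in~\eqref{eq:pi}. The terms of the first sum increase, and the last terms of the two sums have the same exponential order. The terms of the second sum are $b^{-k}\binom nib^{n-i}$, and they are largest at $i=\min\{n/d,r/2\}+O(1)$. Stirling's formula gives the two cases.
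\end{proof}

The second expression is the exponent of the sphere packing bound for codes of minimum distance $r+1$. For a fixed number of knockouts and a large output alphabet, even the leading constant in our lower bound is correct.

\begin{cor}
\label{cor:sharp}
Fix $d$ and $r$, and let $n\to\infty$ with $m/n\to\infty$. Then
\[
D(\Rcal_{n-r})=(1+o(1))\,\frac m{\pi_d(n,n-r)}\,.
\]
\end{cor}
\begin{proof}
Take $j=\lfloor r/2\rfloor$. The last term of~\eqref{eq:pi-mu} is $O(n^{j-1}d^{-t})$, while $\mu_j\ge\binom tjd^{-t}$. Hence $\pi_d(n,n-r)=(1+O(1/n))\mu_j$. Fix $\epsilon>0$ and choose $\lceil(1+\epsilon)m/\mu_j\rceil$ random cliques $C_u$. By the Chernoff bound, a given state lies in fewer than $m$ of them with probability at most $\exp(-\epsilon^2m/(2+2\epsilon))$. For large $n$ this is less than $d^{-t}$, so an $m$-fold cover of this size exists. Now apply Lemma~\ref{lem:cover} and the lower bound of Theorem~\ref{thm:main}.
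\end{proof}

\begin{rem}[Binary inputs]
For $d=2$, formula~\eqref{eq:pi} shows that $1/\pi_2(n,k)$ is within a factor $2$ of the sphere packing bound $2^n/\sum_{i\le r/2}\binom ni$. For $n\ge k^2$ it is bounded by an absolute constant, and so $D(\Rcal_k)=O(mk^2)$. A quadratic bound of the same kind is known for colourings of generalized Kneser graphs~\cite{BCK}. By comparison, a universal interaction family needs $m2^k$ parameters (Proposition~\ref{prop:interaction}). With ternary inputs, every universal Gibbs family needs at least that many (Theorem~\ref{thm:general}). We do not know how much of the factor $k^2$ in Theorem~\ref{thm:main} is necessary.
\end{rem}

\end{document}
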